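\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\bar{\Phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{How far exchangeability is from the worst case\\ for a weighted FDR procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the weighted, grouped false discovery rate (FDR) procedure GBH1 and one-sided tests of normal means, we determine how much larger the FDR can be under general correlation than under equicorrelation. With $g$ groups and nominal level tending to $0$, the worst-case FDR over all correlation matrices with smallest eigenvalue at least $1-\rho$ is asymptotically $g^{\rho}$ times the worst case under equicorrelation $\rho$. So equicorrelation is asymptotically least favorable for Storey's procedure ($g=1$), and for no $g\ge2$. For non-negative correlations we find the worst case at every growth rate of $g$. It is governed by a stable law, is attained by independent groups, and tends to $1$ as $g\to\infty$ at every fixed level. We also give two non-asymptotic bounds.

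\medskip
\textit{Keywords}: False discovery rate; least favorable correlation; adaptive p-value weighting; stable law; Tukey--Kramer conjecture
\end{abstract}

\section{Introduction}

Adaptive procedures for controlling the false discovery rate (FDR) estimate the number of true null hypotheses, either overall \citep{Storey2004,BKY2006} or group by group \citep{Nandi2018}, and then apply the BH procedure of \citet{BH1995} to reweighted p-values. Their guarantees usually need independence, an exception being the procedure of \citet{Guo2020} for block dependence. Their robustness is commonly assessed on equicorrelated normal variables. \citet{Zhang2019} studied the grouped procedure GBH1 analytically in this model. They suggested that such an analysis may bear on a Tukey--Kramer type conjecture \citep[see][]{Reiner2007}, by which the FDR under equicorrelation bounds the FDR under other covariance structures. This prompts a quantitative question: \emph{by what factor can the worst-case FDR of GBH1 exceed its worst-case FDR under equicorrelation?}

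In this note we answer the question for all correlation matrices whose smallest eigenvalue is at least $1-\rho$, the smallest eigenvalue under equicorrelation $\rho$. With $g$ groups, the factor tends to $g^{\rho}$ as the nominal level $\alpha$ tends to $0$. For one group, where GBH1 is Storey's procedure, the conjectured comparison therefore holds asymptotically with constant $1$, even when negative correlations are allowed. For two or more groups it fails, and the worst case is reached by \emph{removing} the correlations between groups. We also find how many groups it takes to drive the FDR to $1$.

The closest results we know of are the following. \citet{BR2009} computed the FDR of Storey's procedure under perfect correlation, and \citet{Heesen2015} showed that adaptive step-up tests cannot in general keep their level under dependence. For BH itself, \citet{Finner2007} found the limiting FDR in exchangeable models. \citet{Lei2026} and \citet{Wei2026} showed that the worst-case FDR of BH in normal models with one factor, and with a fixed number of factors, has order $\alpha\sqrt{\log(1/\alpha)}$. \citet[Theorem 5.1]{Wei2026} showed that this order is also reached under the eigenvalue bound used here. Since BH has FDR at most $\alpha$ under equicorrelation, the factor for BH is unbounded, in contrast with the factor $1$ that we find for Storey's procedure. We know of no earlier sharp worst-case result for an adaptive procedure over a general class of normal covariances.

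Section~\ref{secMain} states the results, Section~\ref{secProof} proves the main theorem, and Section~\ref{secOther} proves the two non-asymptotic bounds.

\section{Model and main results}\label{secMain}

Fix $\rho,\lambda\in(0,1)$. Let $\phi$ and $\Phi$ be the standard normal density and CDF, let $\bP=1-\Phi$, and let $X_0$ be standard normal. We observe $Y\sim N_m(\mu,\Sigma)$, where $\Sigma$ is a correlation matrix and all $\mu_i\ge0$. We test $H_i:\mu_i=0$ against $\mu_i>0$ with $p_i=\bP(Y_i)$. For a set $A$ of indices, let $N_A=\#\{i\in A:p_i>\lambda\}$. In the form studied by \citet{Zhang2019}, GBH1 has three steps.
\begin{itemize}
\item \textbf{Groups}: $\{1,\dots,m\}$ is partitioned in advance into non-empty sets $G_1,\dots,G_g$.
\item \textbf{Weights}: group $j$ gets the weight $w_j=g(1+N_{G_j})/\{m(1-\lambda)\}$.
\item \textbf{Rejections}: BH at level $\alpha\in(0,1)$ is run on the $m$ products $w_jp_i$, $i\in G_j$.
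\end{itemize}
For $g=1$ this is Storey's procedure, without the restriction of rejections to $p_i\le\lambda$. The original weights of \citet{Nandi2018} are $w_j\,(\sum_kR_k+g-1)/(gR_j)$ with $R_j=|G_j|-N_{G_j}$. They appear below only in the last part of Theorem~\ref{thm2}.

We compare four classes of correlation matrices.
\begin{itemize}
\item $\cE$: all off-diagonal entries equal $\rho$.
\item $\cD$: the off-diagonal entries equal $\rho$ within groups and $0$ between groups.
\item $\cL$: the smallest eigenvalue is at least $1-\rho$.
\item $\cL_+$: the members of $\cL$ with non-negative entries.
\end{itemize}
Then $\cE\cup\cD\subset\cL_+\subset\cL$, and every non-singular correlation matrix is in $\cL$ for some $\rho$. For a class $\mathcal C$, let $W_{\mathcal C}(\alpha,g)$ be the supremum of the FDR of GBH1 over all $m$, all partitions into $g$ groups, all $\mu$ and all $\Sigma\in\mathcal C$.

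Set $r=\sqrt\rho$, $\sigma=\sqrt{1-\rho}$, $z=\Phi^{-1}(1-\lambda)$, $t_+=\max(t,0)$, and
\[
P(t)=\Phi\Big(\frac{z-rt}{\sigma}\Big),\qquad M(t)=\frac{e^{t_+^2/2}}{\sigma},\qquad Q(t)=\frac{M(t)}{P(t)},\qquad T(s)=\Pr\{Q(X_0)>s\}.
\]
We will see that $T$ is regularly varying with index $-(1-\rho)$. The level and the number of groups enter the results through
\[
u=\frac{g}{\alpha(1-\lambda)}\qquad\text{and}\qquad \tau=g\,T(u)=g\,u^{-(1-\rho)+o(1)}.
\]
Finally, let $S$ be the positive stable variable with $Ee^{-tS}=\exp\{-\Gamma(\rho)t^{1-\rho}\}$, and let
\[
\Psi(\tau)=E\min\big\{1,\tau^{1/(1-\rho)}S\big\}.
\]
The function $\Psi$ increases continuously from $0$ to $1$. Since $\Pr(S>s)\sim s^{-(1-\rho)}$, we have $\Psi(\tau)\sim\tau/\rho$ as $\tau\to0$.

\begin{theorem}\label{thm1}
Parts (a) and (b) hold along every sequence of pairs $(\alpha,g)$ with $g/\alpha\to\infty$.
\begin{enumerate}
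\item[(a)] $W_{\cD}(\alpha,g)\sim W_{\cL_+}(\alpha,g)\sim\Psi(\tau)$.
\item[(b)] $W_{\cL}(\alpha,g)\le\{1+o(1)\}\tau/\rho$. Hence $W_{\cL}(\alpha,g)\sim\Psi(\tau)$ if $\tau\to0$ or $\tau\to\infty$.
\item[(c)] $W_{\cE}(\alpha,g)\sim\rho^{-1}T\big(1/\{\alpha(1-\lambda)\}\big)$ as $\alpha\to0$, uniformly in $g$.
\end{enumerate}
In particular,
\begin{equation}\label{headline}
\lim_{\alpha\to0}\frac{W_{\cL}(\alpha,g)}{W_{\cE}(\alpha,g)}=g^{\rho}\quad\text{for every }g,
\qquad
\lim_{g\to\infty}W_{\cD}(\alpha,g)=1\quad\text{for every }\alpha.
\end{equation}
\end{theorem}

The lower bounds have a simple cause. When the common factor of a group takes a large value $t$, small null p-values become up to $M(t)$ times more frequent, while the estimated number of nulls shrinks in proportion to $P(t)$. The combined effect $Q(X_0)$ has tail index $1-\rho<1$. An average of $g$ independent copies of such a variable is about $g^\rho$ times more likely to be large than a single copy. Most of the proof goes into showing that no other covariance does worse.

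Theorem~\ref{thm1} also locates the breakdown point. If $g=\lceil\alpha^{-\beta}\rceil$ and $\alpha\to0$, then $W_{\cL}\to0$ for $\beta<(1-\rho)/\rho$ and $W_{\cL}\to1$ for $\beta>(1-\rho)/\rho$. In the exchangeable model there is no such transition, since $W_{\cE}\to0$ for every $\beta$. To hold the FDR over $\cL_+$ at a target $q\in(0,1)$ as $g\to\infty$, the asymptotically exact choice of level solves $\Psi(\tau)=q$. This gives $\alpha=g^{-\rho/(1-\rho)+o(1)}$.

The benchmark in part (c) is $\alpha^{1-\rho+o(1)}$. So the bound in Theorem 1 of \citet{Zhang2019}, which is linear in $\alpha$, cannot hold for small $\alpha$. The discrepancy comes from their Lemma 1, a formula for $\Phi(ax+b)-\Phi(x)$. At $x=0$ and as $b\to\infty$, this difference tends to $1/2$ while the formula tends to $0$. We use their conditioning scheme but do not rely on their results.

Theorem~\ref{thm1} allows arbitrarily large groups. For groups of bounded size the worst case can be found exactly at every level, and it does not depend on $\rho$.

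\begin{theorem}\label{thm2}
Let $n\ge1$ and $\alpha\in(0,1)$. If $\Sigma$ has non-negative entries and every group has at most $n$ members, the FDR of GBH1 is at most $\min\{1,n(1-\lambda)\alpha\}$. If $\Sigma\in\cD$, $\mu=0$ and every group has $n$ members, the FDR converges to this bound as $g\to\infty$. In the latter setting, with the original weights of \citet{Nandi2018},
\[
\liminf_{g\to\infty}\mathrm{FDR}\ge\min\Big\{1,\frac{n^2(1-\lambda)\alpha}{n\lambda+1}\Big\}.
\]
\end{theorem}

The quantity $n(1-\lambda)\alpha$ appears in \citet{BR2009} for one perfectly correlated block. With many groups, any $\rho>0$ produces it. The choice $\lambda=\alpha$ is often made under positive dependence on the strength of simulations \citep{BR2009,Bogomolov2025}. With the original weights and $\lambda=\alpha=0.05$, however, groups of size $6$ already give a limiting FDR of $1$.

The last result treats the larger class in which only the entries of $\Sigma$ are bounded.

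\begin{theorem}\label{thm3}
If all off-diagonal entries of $\Sigma$ lie in $[0,\rho]$, the FDR of GBH1 is at most
\[
\inf_{w>0}\Big[\frac{\alpha(1-\lambda)}{w}+g\,Ee^{-P(X_0)/(2w)}\Big].
\]
This bound is $O(\tau\sqrt{\log u})$ as $u\to\infty$.
\end{theorem}

This class contains $\cD$, so it has the same breakdown exponent $(1-\rho)/\rho$. Two points are left open. We do not know whether the factor $\sqrt{\log u}$ can be removed for this class. Also, when negative correlations are allowed and $\tau$ has a finite positive limit, we only place $W_{\cL}$ asymptotically between $\Psi(\tau)$ and $\min\{1,\tau/\rho\}$. We give no rates for the limits in Theorems~\ref{thm1} and~\ref{thm2}, and convergence may be slow for small $\rho$.

\section{Proof of Theorem \ref{thm1}}\label{secProof}

We first derive the theorem from four lemmas, which are proved in Sections~\ref{secCore}--\ref{secLower}.

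Let $q_i=u(1+N_{G_j})p_i$ for $i\in G_j$. The number of rejections is $R=\max\{k\ge0:\#\{i:q_i\le k\}\ge k\}$, and $H_i$ is rejected if and only if $q_i\le R$. Every $q_i$ is non-decreasing in every p-value, so $R$ is non-increasing in every p-value. Let $V_A$ be the number of rejections in a set $A$, with $V_A/R=0$ when $R=0$. Let $J_j$ be the set of true nulls in $G_j$. We write $\avg{\cdot}_A$ for the average over $A$.

If $\Sigma\in\cL$, then $C=\{\Sigma-(1-\rho)I\}/\rho$ is a correlation matrix, and we may write
\[
Y_i=\mu_i+\sigma X_i+rZ_i,
\]
where the $X_i$ are i.i.d.\ standard normal and independent of $Z\sim N_m(0,C)$. Given $Z$ the p-values are independent, and $\Pr(p_i>\lambda\mid Z)=P(Z_i)$ for a true null.

The function $Q$ is continuous and increases strictly to $\infty$. For large $u$ define $x$ by $Q(x)=u$, so that $T(u)=\bP(x)$. By Mills' ratio, as $u\to\infty$ and uniformly for bounded $v$,
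\begin{equation}\label{local}
\bP(x+v/x)\sim e^{-v}T(u),\qquad P(x+v/x)\sim e^{-\rho v/\sigma^2}P(x),\qquad Q(x+v/x)\sim e^{v/\sigma^2}u.
\end{equation}
Hence $T(cu)\sim c^{-(1-\rho)}T(u)$ for each $c>0$. So \eqref{headline} follows from (a)--(c).

Suppose that $\xi\ge0$ satisfies $\Pr(\xi>s)\sim cT(s)$ as $s\to\infty$. Karamata's theorems \citep[VIII.9 and XIII.5]{Feller1971} give, for fixed $t>0$,
\begin{equation}\label{karamata}
E\min\{1,\xi/u\}\sim cT(u)/\rho,\qquad 1-Ee^{-t\xi/u}\sim c\,\Gamma(\rho)t^{1-\rho}T(u).
\end{equation}
By passing to subsequences, we may assume that $\tau\to\tau_0\in[0,\infty]$.

\medskip\noindent\textit{Upper bounds.}
Fix $\kappa\in(0,1/8)$. Split each $J_j$ into
\begin{equation}\label{split}
A_j=\big\{i\in J_j:\operatorname{Cov}\big(Z_i,\avg{Z}_{J_j}\big)\ge1-\kappa\big\}\qquad\text{and}\qquad B_j=J_j\setminus A_j.
\end{equation}
For $i\in A_j$ we have $E(Z_i-\avg{Z}_{J_j})^2\le2\kappa$. By the triangle inequality, $C_{ik}\ge1-4\kappa$ for all $i,k\in A_j$. By Lemma~\ref{lemRest}, $\sum_jE(V_{B_j}/R)=o(\tau)$ uniformly over all configurations.

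For a non-empty set $A$, define its \emph{effective factor} $Z_A^*\ge0$ by
\[
M(Z^*_A)=\avg{M(Z_i)}_A.
\]
With $h_0\ge2$ from Lemma~\ref{lemCond}, let $\xi_j=(1+\kappa)Q(Z^*_{A_j}\vee h_0)$, and let $\xi_j=0$ if $A_j$ is empty. That lemma gives $E(V_{A_j}/R\mid Z)\le\xi_j/u$. Since $\sum_jV_{A_j}\le R$,
\begin{equation}\label{master}
\mathrm{FDR}\le E\min\Big\{1,\frac1u\sum_{j=1}^g\xi_j\Big\}+o(\tau).
\end{equation}
By Lemma~\ref{lemTail}, $\Pr(\xi_j>s)\le T\{s/(1+\kappa)\}/(1-4\kappa)$ for $s\ge(1+\kappa)Q(h_0)$. So every $\xi_j$ is stochastically dominated by a variable $\xi$ whose law depends only on $(\kappa,\rho,\lambda)$ and satisfies
\[
\Pr(\xi>s)\sim c_\kappa T(s),\qquad c_\kappa=(1+\kappa)^{1-\rho}/(1-4\kappa).
\]
Subadditivity of $\min\{1,\cdot\}$ and \eqref{karamata} give $W_{\cL}\le\{c_\kappa+o(1)\}\tau/\rho$. Letting $\kappa\to0$ proves the inequality in (b). The rest of (b) will follow from (a).

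If $\Sigma\in\cE$, all $Z_i$ coincide. Then every $B_j$ is empty and all non-zero $\xi_j$ are equal. So the FDR is at most $E\min\{1,\alpha(1-\lambda)\xi\}$, and \eqref{karamata} gives the upper bound in (c).

The upper bound in (a) follows from the inequality in (b) if $\tau_0=0$, and is trivial if $\tau_0=\infty$. Let $0<\tau_0<\infty$ and $\Sigma\in\cL_+$. Then $C$ has non-negative entries. By \citet{Pitt1982}, any two bounded non-decreasing functions of $Z$ have non-negative covariance. Hence, for non-negative non-decreasing functions $U,U'$ of $Z$ and for $c\ge0$,
\[
E(c-U-U')_+=\int_0^c\Pr(U<s,\ U'<c-s)\,ds\ge\int_0^c\Pr(U<s)\Pr(U'<c-s)\,ds .
\]
Each $\xi_j$ is non-decreasing in $Z$, and $\min\{1,s\}=1-(1-s)_+$. So replacing $\xi_g,\xi_{g-1},\dots$ one at a time by independent copies cannot decrease the expectation in \eqref{master}. This is the comparison of \citet{Denuit2001}. We may then replace these copies by i.i.d.\ copies of $\xi$. By the second part of \eqref{karamata}, their sum divided by $u$ converges in law to $(c_\kappa\tau_0)^{1/(1-\rho)}S$. Thus $\limsup W_{\cL_+}\le\Psi(c_\kappa\tau_0)$, and we let $\kappa\to0$.

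\medskip\noindent\textit{Lower bounds.}
Let $\zeta_1,\dots,\zeta_g$ be i.i.d.\ standard normal and let $v_j=x(\zeta_j-x)$. For each $a>1$ and all large $u$, Lemma~\ref{lemLower} gives
\begin{equation}\label{lower}
W_{\cD}(\alpha,g)\ge\Big(1-\frac1a\Big)E\min\{1,\Xi_a\},\qquad \Xi_a=\sum_{j=1}^ge^{v_j/\sigma^2}\one\{|v_j|\le a\}.
\end{equation}
The density of $v_j$ is $\{1+o(1)\}T(u)e^{-v}$, uniformly on $[-a,a]$. There are three cases.

If $\tau_0=0$, we keep only the event that exactly one $v_j$ lies in $[-a,a]$. This gives
\[
E\min\{1,\Xi_a\}\ge\{1+o(1)\}\,\tau\int_{-a}^a\min\{1,e^{v/\sigma^2}\}e^{-v}\,dv,
\]
and the integral tends to $1+(1-\rho)/\rho=1/\rho$ as $a\to\infty$.

If $0<\tau_0<\infty$, the points $v_j$ in $[-a,a]$ converge to a Poisson process with intensity $\tau_0e^{-v}$. As $a\to\infty$, the limit of $\Xi_a$ increases to a variable with Laplace transform
\[
\exp\Big\{-\tau_0\int_{-\infty}^\infty\big(1-\exp(-te^{v/\sigma^2})\big)e^{-v}\,dv\Big\}=\exp\{-\tau_0\Gamma(\rho)t^{1-\rho}\}.
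\]
So $\liminf W_{\cD}\ge\Psi(\tau_0)$.

If $\tau_0=\infty$, some $v_j$ lies in $[0,a]$ with probability tending to $1$. So $W_{\cD}\to1$.

Since $W_{\cD}\le W_{\cL_+}$, this proves (a). Lemma~\ref{lemLower} also shows that the bound \eqref{lower} for one group is a lower bound for $W_{\cE}(\alpha,g)$ for every $g$. The case $\tau_0=0$ then completes (c). \qed

\subsection{Bounding the contribution of nearly exchangeable nulls}\label{secCore}

For a true null let $F(s,t)=\Pr(p_i\le s\mid Z_i=t)$. The conditional density of $p_i$ at $s=\bP(y)$ is
\begin{equation}\label{density}
\frac{\phi\{(y-rt)/\sigma\}}{\sigma\phi(y)}=\frac1\sigma\exp\Big\{\frac{t^2}{2}-\frac{(t-ry)^2}{2\sigma^2}\Big\}.
\end{equation}
So $F(s,t)\le sM(t)$ for $t\ge0$. This also holds for $t<0$, because $F$ increases in $t$ and $M(t)=M(0)$ there. Envelopes of this kind are used for BH by \citet{Lei2026} and \citet{Wei2026}.

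The first lemma shows that a set of nulls with different factors contributes essentially no more than it would if they all shared the effective factor. The first step of its proof follows Lemma 3.2 of \citet{BR2008} and Lemma 3 of \citet{Zhang2019}.

\begin{lemma}\label{lemCond}
For each $\kappa>0$ there is $h_0\ge2$, depending only on $(\kappa,\rho,\lambda)$, such that every non-empty $A\subseteq J_j$ satisfies
\[
E(V_A/R\mid Z)\le(1+\kappa)\,Q(Z_A^*\vee h_0)/u.
\]
\end{lemma}

\begin{proof}
Fix $i\in A$, and condition on $Z$ and on all p-values other than $p_i$. Let $c=1/\{u(1+N_{A\setminus\{i\}})\}$. Rejection of $H_i$ implies $p_i\le cR$. Since $R$ is non-increasing in $p_i$, the values of $p_i$ with $p_i\le cR$ form an interval with endpoints $0$ and $s^*$, on which $cR\ge s^*$. The conditional expectation of $V_{\{i\}}/R$ is therefore at most $cF(s^*,Z_i)/s^*\le cM(Z_i)$, and it is $0$ if $s^*=0$. Next,
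\[
E\Big(\frac1{1+N_{A\setminus\{i\}}}\,\Big|\,Z\Big)=\int_0^1\prod_{k\in A\setminus\{i\}}\{1-sP(Z_k)\}\,ds
\le e^{P(Z_i)}\int_0^\infty e^{-s\sum_{k\in A}P(Z_k)}\,ds.
\]
Summing over $i\in A$ gives
\begin{equation}\label{ratio}
E(V_A/R\mid Z)\le\frac1u\,\frac{\avg{e^{P(Z_i)}M(Z_i)}_A}{\avg{P(Z_i)}_A}.
\end{equation}

Write $h=Z_A^*\vee h_0$, so that $\avg{M(Z_i)}_A\le M(h)$. Choose $t_0$ with $e^{P(t_0)}\le1+\kappa/2$. Then $e^{P(t)}M(t)\le(1+\kappa/2)M(t)+eM(t_0)$ for all $t$. If $h_0$ is so large that $eM(t_0)\le\kappa M(h_0)/2$, the numerator in \eqref{ratio} is at most $(1+\kappa)M(h)$.

For the denominator, consider
\[
\chi(t)=-\frac{P'(t)}{M'(t)}=\frac rt\,\phi\Big(\frac{z-rt}\sigma\Big)e^{-t^2/2},\qquad t>0.
\]
This function is positive and continuous, tends to $\infty$ at $0$, and eventually decreases to $0$. So, if $h_0$ is large enough, $\chi\ge\chi(h)$ on $(0,h]$ and $\chi\le\chi(h)$ on $[h,\infty)$. The function $P+\chi(h)M$ decreases on $(-\infty,0]$ and has derivative $M'(t)\{\chi(h)-\chi(t)\}$ for $t>0$. Its minimum is therefore at $h$. Averaging over $A$ gives
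\[
\avg{P(Z_i)}_A\ge P(h)+\chi(h)\big\{M(h)-\avg{M(Z_i)}_A\big\}\ge P(h).\qedhere
\]
\end{proof}

Each $M(Z_i)$ has infinite mean, so Markov's inequality says nothing about $Z_A^*$. The next lemma compares its tail with that of a single normal variable, with a constant that does not depend on $|A|$.

\begin{lemma}\label{lemTail}
If $C_{ik}\ge c>0$ for all $i,k\in A$, then $\Pr(Z_A^*>h)\le\bP(h)/c$ for all $h\ge2$.
\end{lemma}

\begin{proof}
For $y\ge2$ and $t\ge0$,
\[
(y+1/y-t)\,e^{t^2/2}\le e^{y^2/2}/y.
\]
Indeed, the left side has derivative $-(t-y)(t-1/y)e^{t^2/2}$, so its maximum is at $t=y$ or $t=0$. There is equality at $t=y$, and at $t=0$ the claim is $1+y^2\le e^{y^2/2}$, which holds for $y\ge2$. Averaging this inequality shows that, for numbers $t_k\ge0$,
\begin{equation}\label{tangent}
\avg{e^{t_k^2/2}}_A=e^{y^2/2}\ \text{ and }\ y\ge2\qquad\Longrightarrow\qquad\avg{t_ke^{t_k^2/2}}_A\ge ye^{y^2/2}.
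\end{equation}

Fix $i\in A$ and write $Z_k=U_k+C_{ik}Z_i$, where $(U_k)_{k\in A}$ is independent of $Z_i$. Let $t_k(s)=(U_k+C_{ik}s)_+$, and define $y_i(s)\ge0$ by $e^{y_i(s)^2/2}=\avg{e^{t_k(s)^2/2}}_A$, the average being over $k$. Then $Z_A^*=y_i(Z_i)$. The function $y_i$ is continuous and non-decreasing, and it is continuously differentiable where it is positive. Wherever $y_i\ge2$, \eqref{tangent} gives
\[
y_i'\,y_i\,e^{y_i^2/2}=\avg{C_{ik}t_ke^{t_k^2/2}}_A\ge c\,y_i\,e^{y_i^2/2},
\]
so $y_i'\ge c$ there. By the definition of $Z_A^*$ and the bound $e^{s_+^2/2}\phi(s)\le(2\pi)^{-1/2}$,
\begin{align*}
\Pr(Z_A^*>h)&=\frac1{|A|}\sum_{i\in A}E\Big[e^{(Z_i)_+^2/2}\,e^{-(Z_A^*)^2/2}\,\one\{Z_A^*>h\}\Big]\\
&\le\frac1{|A|}\sum_{i\in A}E\int_{-\infty}^\infty\phi\{y_i(s)\}\,\one\{y_i(s)>h\}\,ds .
\end{align*}
The substitution $y=y_i(s)$ bounds each integral by $\bP(h)/c$.
\end{proof}

\subsection{Bounding the contribution of the remaining nulls}\label{secRest}

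For a non-empty set $B$ of true nulls with ordered p-values $p_{(1)}\le\dots\le p_{(|B|)}$, let $\pi_B=\min_k|B|p_{(k)}/k$ be the Simes statistic. Corollary 3.2 of \citet{Wei2026} states that the one-sided p-values of any centered normal vector with unit variances satisfy
\begin{equation}\label{simes}
\Pr(\pi_B\le t)\le2et,\qquad t>0.
\end{equation}
For non-negative correlations, \eqref{simes} holds with $t$ in place of $2et$ by \citet{BY2001}. So Wei's result is needed only to allow negative correlations.

The idea of the next proof is that the nulls in $B_j$ matter only if the weight of their group is very small. This requires two imperfectly correlated averages of $Z$ to be large at once.

\begin{lemma}\label{lemRest}
The set $B_j$ in \eqref{split} satisfies $E(V_{B_j}/R)=o\{T(u)\}$ as $u\to\infty$, uniformly in $j$, $m$, the partition, $\mu$ and $\Sigma\in\cL$.
\end{lemma}

\begin{proof}
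Write $B=B_j$ and $J=J_j$, and assume that $B$ is non-empty. Since $T(u)=\bP(x)$, it suffices to obtain bounds of the form $e^{-(1+\delta)x^2/2}$ for large $x$, with $\delta>0$ depending only on $(\kappa,\rho,\lambda)$. Set
\[
y=(1-\kappa/8)x,\qquad \ell=\frac{|B|P(y)}{x^7},\qquad d=\frac{|B|}{u\ell}=\frac{x^7P(x)}{M(x)P(y)}.
\]
We begin with the pathwise argument of \citet{Su2018}. If $V_B=k\ge1$, then $p_{(k)}\le R/\{u(1+N_J)\}$, and so $V_B/R\le|B|/\{u(1+N_J)\pi_B\}$. Therefore
\begin{equation}\label{twoterms}
E(V_B/R)\le\Pr(1+N_J\le\ell)+E\min\{1,d/\pi_B\}.
\end{equation}
Since $\log P(t)\sim-\rho t^2/(2\sigma^2)$, we have $d\le e^{-(1+\delta)x^2/2}$ for some $\delta>0$ and all large $x$. By \eqref{simes}, the last term in \eqref{twoterms} is at most
\[
\int_0^1\min\{1,2ed/s\}\,ds\le2ed\log(1/d)=o\{T(u)\}.
\]

The first term in \eqref{twoterms} vanishes unless $\ell\ge1$, so assume $\ell\ge1$. Let $\Omega$ be the event $\sum_{i\in J}P(Z_i)\le x^3\ell$. Outside $\Omega$ and for large $x$,
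\[
\Pr(N_J\le\ell\mid Z)\le e^{\ell}E(e^{-N_J}\mid Z)\le\exp\Big\{\ell-\frac12\sum_{i\in J}P(Z_i)\Big\}\le e^{-x^2}.
\]

It remains to bound $\Pr(\Omega)$. Let $K$ be either $B$ or $J$. On $\Omega$, at most $|B|x^{-4}$ indices in $J$ have $Z_i<y$. So the fraction of such indices in $K$ is at most $x^{-4}$. By the Markov and Jensen inequalities,
\[
\Pr\big(\avg{Z_i^2}_K>4x^2\big)\le e^{-x^2}Ee^{X_0^2/4}=\sqrt2\,e^{-x^2}.
\]
On $\Omega\cap\{\avg{Z_i^2}_K\le4x^2\}$, the Cauchy--Schwarz inequality gives, for large $x$,
\[
\avg{Z}_K\ge(1-x^{-4})y-2x\cdot x^{-2}\ge y-1.
\]
By \eqref{split}, the covariance of $\avg{Z}_B$ and $\avg{Z}_J$ is less than $1-\kappa$. So the centered normal variable $(\avg{Z}_B+\avg{Z}_J)/2$ has variance at most $1-\kappa/2$. Hence
\[
\Pr(\Omega)\le2\sqrt2\,e^{-x^2}+\exp\Big\{-\frac{(y-1)^2}{2(1-\kappa/2)}\Big\}.
\]
This has the required form because $(1-\kappa/8)^2>1-\kappa/2$.
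\end{proof}

\subsection{Bounding the worst-case FDR from below}\label{secLower}

We use many nulls together with very strong signals, as in the Dirac-exchangeable configurations of \citet{Finner2007}. The number of signals is chosen to put the rejection threshold where \eqref{density} is largest.

\begin{lemma}\label{lemLower}
For each $a>1$, inequality \eqref{lower} holds once $u$ exceeds a constant depending only on $(a,\rho,\lambda)$. When this condition holds for $(\alpha,1)$, the right side of \eqref{lower} for $(\alpha,1)$ is also a lower bound for $W_{\cE}(\alpha,g)$ for every $g$.
\end{lemma}

\begin{proof}
Let $Z_i=\zeta_j$ for $i\in G_j$, where the $\zeta_j$ are independent for $\cD$ and identical for $\cE$. For $\theta>0$ and $b\in(0,1)$ define
\[
Q_b(t)=\frac{1-b}{\theta}\,F\Big(\frac{\theta}{(1-b)P(t)},\,t\Big).
\]
Put $n$ true nulls in each group, and add $k=\lceil u\theta n\rceil$ false nulls with mean $n$ to the first group. Let $n\to\infty$ with the other parameters fixed. With probability tending to $1$, all false nulls have $p_i\le\min[\lambda,1/\{u(n+1)\}]$. They then do not count in $N_{G_1}$, and they have $q_i\le1$.

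Let $k'=\lceil k/(1-b)\rceil$. By the Glivenko--Cantelli theorem, applied given the $\zeta_j$, we have $N_{G_j}/n\to P(\zeta_j)$ and
\[
\frac1n\#\{i:q_i\le k'\}\to u\theta+\frac{\theta}{1-b}\sum_{j=1}^gQ_b(\zeta_j)
\]
in probability. If $\sum_jQ_b(\zeta_j)>ub$, this limit exceeds $u\theta/(1-b)=\lim k'/n$. In that case $R\ge k'$ with conditional probability tending to $1$, and the false discovery proportion is then at least $1-k/k'\ge b$. By Fatou's lemma, the worst-case FDR over the class in question is at least
\begin{equation}\label{fatou}
\int_0^1\Pr\Big\{\frac1u\sum_{j=1}^gQ_b(\zeta_j)>b\Big\}\,db
\end{equation}
for every $\theta>0$. For $\cE$ the normalized sum equals $\alpha(1-\lambda)Q_b(\zeta_1)$ whatever $g$ is. So \eqref{fatou} for $\cE$ coincides with \eqref{fatou} for $\cD$ with one group. It remains to bound \eqref{fatou} from below for $\cD$.

Take $\theta=P(x)\bP(x/r)$. Let $t=x+v/x$ with $|v|\le a$, let $b\le1-1/a$, and let $s=\theta/\{(1-b)P(t)\}$. By \eqref{local}, $s/\bP(x/r)$ is bounded away from $0$ and $\infty$ as $u\to\infty$. So $s=\bP(y)$ with $y=x/r+O(1/x)$. It follows that $t-ry\to0$ and $(y-rt)/\sigma\sim\sigma y$. By Mills' ratio and \eqref{density},
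\[
\frac{F(s,t)}{s}=\frac{\bP\{(y-rt)/\sigma\}}{\bP(y)}\sim\frac{\phi\{(y-rt)/\sigma\}}{\sigma\phi(y)}\sim M(t).
\]
Thus $Q_b(t)=F(s,t)/\{sP(t)\}\sim Q(t)\sim ue^{v/\sigma^2}$, uniformly in these $v$ and $b$. For large $u$ we therefore have $u^{-1}\sum_jQ_b(\zeta_j)\ge(1-1/a)\Xi_a$ for all $b\le1-1/a$. Restricting the integral in \eqref{fatou} to these $b$ gives \eqref{lower}.
\end{proof}

\section{Proofs of Theorems \ref{thm2} and \ref{thm3}}\label{secOther}

Both proofs use a standard inequality \citep[Lemma 3.2]{BR2008}. If $\Sigma$ has non-negative entries, $H_i$ is true, and $U\ge0$ is a non-increasing function of the p-values, then
\begin{equation}\label{prds}
E\big[\one\{p_i\le U\}/U\big]\le1,
\end{equation}
with $0/0=0$. To see this, condition on $(Y_k-\Sigma_{ik}Y_i)_{k\le m}$. Then $p_i$ is still uniform and $U$ is non-increasing in $p_i$, so the interval argument in the proof of Lemma~\ref{lemCond} applies.

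\begin{proof}[Proof of Theorem~\ref{thm2}]
Rejection of $H_i$ implies $p_i\le R/u$. By \eqref{prds} with $U=R/u$, the FDR is at most $m/u\le n(1-\lambda)\alpha$.

Now let $\Sigma\in\cD$ and $\mu=0$, with all groups of size $n$. The FDR equals $\Pr(R\ge1)$. Let $s_j=\min_{i\in G_j}p_i$ if $N_{G_j}=0$, and let $s_j=\infty$ otherwise. Each finite $us_j$ is one of the $q_i$. For distinct $i,k\in G_j$, the law of $Y_k$ given $Y_i$ is $N(\rho Y_i,1-\rho^2)$. Since $0<\rho<1$, it follows that $\Pr(s<p_k\le\lambda\mid p_i\le s)\to1$ as $s\to0$. Hence $\Pr(s_j\le s)\sim ns$.

The $s_j$ are i.i.d., so as $g\to\infty$ the points $us_j$ converge to a Poisson process on $[0,\infty)$ with rate $c=ng/u=n(1-\lambda)\alpha$. Let $\Pi$ be its counting function. For every integer $K\ge1$,
\[
\liminf_{g\to\infty}\Pr(R\ge1)\ge\Pr\{\Pi(k)\ge k\text{ for some }1\le k\le K\}=E\min\{1,\Pi(K)/K\}.
\]
The equality is the ballot theorem \citep{Takacs1967}: given $\Pi(K)$, the probability that $\Pi(k)<k$ for all $1\le k\le K$ is $\{1-\Pi(K)/K\}_+$. The right side tends to $\min\{1,c\}$ as $K\to\infty$.

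With the original weights, every finite $us_j$ is multiplied by the common factor $(\sum_kR_k+g-1)/(gn)$. This factor tends to $(n\lambda+1)/n$ in probability. The same argument then applies with rate $cn/(n\lambda+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Fix $w>0$ and a group whose set $J$ of true nulls has $n\ge1$ members. Let $\omega=(1+N_J)/(nw)$ and $U=R/\{u(1+N_J)\}$. Since $0\le V_J/R\le1$,
\[
\frac{V_J}R\le\omega\frac{V_J}{R}+(1-\omega)_+\le\frac1{nuw}\sum_{i\in J}\frac{\one\{p_i\le U\}}{U}+(1-\omega)_+ .
\]
By \eqref{prds}, the first term has mean at most $1/(uw)$. The second term vanishes unless $\eta=1/(nw)<1$. In that case it is at most
\[
e^{-\eta N_J}=\prod_{i\in J}\big[e^{-\eta}+(1-e^{-\eta})\one\{Y_i\ge z\}\big].
\]
This product is a non-negative combination of indicators of upper orthants. By the inequality of \citet{Slepian1962}, the probabilities of these orthants do not decrease when all correlations are raised to $\rho$. Using $1-e^{-\eta}\ge\eta/2$, we get
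\[
E(1-\omega)_+\le E\big[\{1-(1-e^{-\eta})P(X_0)\}^n\big]\le Ee^{-P(X_0)/(2w)}.
\]
Summing over the groups proves the bound.

For its order, take $w=P(x)$. The first term is $g/M(x)=O(\tau x)$, and $x\le\sqrt{2\log u}$ because $u\ge M(x)$. By \eqref{local}, the CDF of $P(X_0)$ is regularly varying at $0$, and it equals $T(u)$ at $w$. By Karamata's theorem \citep[XIII.5]{Feller1971}, $Ee^{-P(X_0)/(2w)}=O\{T(u)\}$. So the second term is $O(\tau)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc. B} 57, 289--300.

\bibitem[Benjamini et~al.(2006)]{BKY2006}
Benjamini, Y., Krieger, A. M. and Yekutieli, D. (2006). Adaptive linear step-up procedures that control the false discovery rate. \emph{Biometrika} 93, 491--507.

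\bibitem[Benjamini and Yekutieli(2001)]{BY2001}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

\bibitem[Blanchard and Roquain(2008)]{BR2008}
Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Statist.} 2, 963--992.

\bibitem[Blanchard and Roquain(2009)]{BR2009}
Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.

\bibitem[Bogomolov and Nandi(2025)]{Bogomolov2025}
Bogomolov, M. and Nandi, S. (2025). Leveraging the group structure of hypotheses for more powerful multiple testing with FDR control for the filtered rejection set. arXiv:2509.15444.

\bibitem[Denuit et~al.(2001)]{Denuit2001}
Denuit, M., Dhaene, J. and Ribas, C. (2001). Does positive dependence between individual risks increase stop-loss premiums? \emph{Insurance Math. Econom.} 28, 305--308.

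\bibitem[Feller(1971)]{Feller1971}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

\bibitem[Finner et~al.(2007)]{Finner2007}
Finner, H., Dickhaus, T. and Roters, M. (2007). Dependency and false discovery rate: asymptotics. \emph{Ann. Statist.} 35, 1432--1455.

\bibitem[Guo and Sarkar(2020)]{Guo2020}
Guo, W. and Sarkar, S. (2020). Adaptive controls of FWER and FDR under block dependence. \emph{J. Statist. Plann. Inference} 208, 13--24.

\bibitem[Heesen and Janssen(2015)]{Heesen2015}
Heesen, P. and Janssen, A. (2015). Inequalities for the false discovery rate (FDR) under dependence. \emph{Electron. J. Statist.} 9, 679--716.

\bibitem[Lei(2026)]{Lei2026}
Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[Nandi and Sarkar(2018)]{Nandi2018}
Nandi, S. and Sarkar, S. K. (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.

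\bibitem[Pitt(1982)]{Pitt1982}
Pitt, L. D. (1982). Positively correlated normal variables are associated. \emph{Ann. Probab.} 10, 496--499.

\bibitem[Reiner-Benaim(2007)]{Reiner2007}
Reiner-Benaim, A. (2007). FDR control by the BH procedure for two-sided correlated tests with implications to gene expression data analysis. \emph{Biom. J.} 49, 107--126.

\bibitem[Slepian(1962)]{Slepian1962}
Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell Syst. Tech. J.} 41, 463--501.

\bibitem[Storey et~al.(2004)]{Storey2004}
Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Statist. Soc. B} 66, 187--205.

\bibitem[Su(2018)]{Su2018}
Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

\bibitem[Tak\'acs(1967)]{Takacs1967}
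Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.

\bibitem[Wei(2026)]{Wei2026}
Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

\bibitem[Zhang and Chen(2019)]{Zhang2019}
Zhang, F. and Chen, X. (2019). A uniform FDR upper bound for a weighted FDR procedure under exchangeability. arXiv:1910.10868.

\end{thebibliography}

\end{document}
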